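# The Adaptive Lasso and the Price of Continuous Shrinkage

Claude

*Autonomous unpublished manuscript*

For $n$ Gaussian means with known variance, the adaptive lasso with exponent $\gamma$ comes within a factor of about $2\log n$ of the ideal risk, and it is $(1+\gamma)$-Lipschitz in the data. We determine how far this factor can be lowered by any equally stable estimator, separable or not. For fixed $\gamma>0$ the optimum is
$$2\log n-2\kappa\sqrt{2\log n}-5\log\log n+c+o(1),$$
where $\kappa$ is the mean of the upper $1/(1+\gamma)$ tail of the standard normal law and $c$ is explicit. A retuned adaptive lasso misses the optimum asymptotically by an explicit constant, which equals 1 for the nonnegative garotte. No data-independent convex penalty gains the square-root term. We also find the optimum uniformly in $\gamma$, up to $O(\sqrt{\log n})$, and show that the published oracle inequality for the adaptive lasso fails for large $n$ when $\gamma\ge4\log n$. Finally, we prove a two-term lower bound for sparse regression on every normalized design. It is attained without knowledge of the sparsity in the sequence model, and with known sparsity on sufficiently incoherent designs.

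KEY WORDS: Firm thresholding; Leverage; Minimax lower bound; Nonnegative garotte; Oracle inequality; Stability.

## 1. INTRODUCTION

A variable selection method should be accurate, and it should not react violently to small changes in the data. Breiman (1996) criticized subset selection on the second count, and Fan and Li (2001) made continuity a requirement for a good penalty. This article asks how much accuracy that requirement costs.

Suppose that $y_i=\mu_i+z_i$, $i=1,\ldots,n$, with independent standard normal errors. Write
$$R(\hat{\boldsymbol\mu},\boldsymbol\mu)=E\|\hat{\boldsymbol\mu}-\boldsymbol\mu\|^2,\qquad R(\text{ideal})=\sum_i\min(\mu_i^2,1).$$
Following Donoho and Johnstone (1994), we judge an estimator by its *oracle constant*
$$\Lambda(\hat{\boldsymbol\mu})=\sup_{\boldsymbol\mu}\frac{R(\hat{\boldsymbol\mu},\boldsymbol\mu)}{1+R(\text{ideal})}.$$
They proved that the least possible value is $(2+o(1))\log n$.

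In this model, the adaptive lasso of Zou (2006) with penalty level $\lambda=t^{1+\gamma}$ applies to each coordinate the rule
$$\delta_t(y)=\operatorname{sgn}(y)\left(|y|-\frac{t^{1+\gamma}}{|y|^\gamma}\right)_+ . \tag{1}$$
The case $\gamma=0$ is the lasso, and $\gamma=1$ is the nonnegative garotte (Breiman 1995). Zou stressed the continuity of (1) in his remark 3. His theorem 3 states that, for $t=\sqrt{2\log n}$,
$$R(\hat{\boldsymbol\mu},\boldsymbol\mu)\le\left(2\log n+5+\frac4\gamma\right)\left(R(\text{ideal})+\frac1{2\sqrt{\pi\log n}}\right). \tag{2}$$

The lasso and hard thresholding have the same leading factor. Thus (2) shows neither what the adaptive weights gain nor what continuity loses. Our starting point is that the Lipschitz constant of (1) is exactly $1+\gamma$ for every $t>0$. Choosing $\gamma$ amounts to choosing a degree of stability, so the natural competitors are all estimators that are equally stable.

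Earlier work treats either particular rules or unrestricted estimators. Gao and Bruce (1997), Gao (1998), and Antoniadis and Fan (2001) studied oracle constants for firm, garotte, and penalized thresholding. Higher-order theory without a stability constraint goes back to Bickel (1983) and Johnstone (1994). Guo, Weng, and Maleki (2022) showed that when the signals may be large, hard thresholding attains the second-order sparse minimax risk and soft thresholding does not. Bellec (2018) and Celentano and Montanari (2022) proved lower bounds for convex penalties, whose fitted values are 1-Lipschitz. To our knowledge, the optimal trade-off between these two extremes has not been determined.

Section 2 gives the lower bound. Section 3 shows that it is sharp to $o(1)$ and that the adaptive lasso attains it up to an additive constant. Section 4 treats unknown sparsity and regression, and Section 5 concludes. All proofs are in the Appendix.

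## 2. STABILITY LIMITS THE ORACLE INEQUALITY

We say that $\hat{\boldsymbol\mu}$ has *leverage at most $L$* if
$$\hat\mu_i(\mathbf y+h\mathbf e_i)-\hat\mu_i(\mathbf y)\le Lh\qquad\text{for all } i,\ \mathbf y,\text{ and } h>0. \tag{3}$$
This bounds the sensitivity of each fitted value to its own observation (cf. Ye 1998). It places no restriction on how $\hat\mu_i$ uses the other observations. Every $L$-Lipschitz estimator satisfies (3). Let $\Lambda_n(L)$ be the infimum of $\Lambda(\hat{\boldsymbol\mu})$ under (3), with $L=\infty$ meaning no constraint.

Let $Z$ be standard normal, with density $\phi$, distribution function $\Phi$, and $\bar\Phi=1-\Phi$. For a scalar rule $\delta$, put
$$r(\delta,\mu)=E\{\delta(\mu+Z)-\mu\}^2,\qquad B(x)=E(Z-x)_+^2 .$$
The first lemma shows that a stable rule with small risk at zero must lie below a ramp of slope $L$ in the upper tail. This bounds its risk at every positive $\mu$.

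*Lemma 1.* Let $\delta$ have leverage at most $L$, and let $E\delta(Z)_+^2\le\eta$. Suppose that $s<u$ and $L^2E[(Z-s)^2;\,s<Z<u]\ge\eta$. Then $\delta(y)\le L(y-s)$ for $y\ge u$, and for every $\mu>0$,
$$r(\delta,\mu)\ge E\{\mu-L(\mu+Z-s)_+\}_+^2-2\mu\sqrt{\eta\, e^{\mu^2}\Phi(u-2\mu)}. \tag{4}$$

At $\mu=s-b$, the error of the ramp is $s-\{b+L(Z-b)_+\}$. The least favorable signal should therefore minimize
$$g(b)=b+L\,E(Z-b)_+ .$$
For $L>1$, this function is strictly convex, with minimizer $a$ and minimum $\kappa$ given by
$$\bar\Phi(a)=1/L,\qquad \kappa=L\phi(a)=E[Z\mid Z>a]. \tag{5}$$
This is the variational formula for a tail mean used by Rockafellar and Uryasev (2000). Define also
$$m=E\{a+L(Z-a)_+\}^2=L+(L-1)a^2-(L-2)a\kappa,$$
$$G(t)=t^2-2\kappa t+m,\qquad \mu_t=t-a .$$
For $L=1$, set $\kappa=0$, $m=1$, and $\mu_t=2t$.

*Lemma 2.* Fix $1\le L<\infty$. If $\delta$ has leverage at most $L$ and $E\delta(Z)_+^2\le qL^2B(t)$, then, as $t\to\infty$,
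$$r(\delta,\mu_t)\ge G(t)-2\log q-o(1),$$
uniformly in $\delta$ and in $e^{-1}\le q\le t^2$.

Put $\nu=\sqrt{2\log n}$ and
$$\Gamma_n(L)=\nu^2-2\kappa\nu-10\log\nu+\log(8L^4/\pi)+m. \tag{6}$$

*Theorem 1* (Lower bound). For fixed $1\le L<\infty$, we have $\Lambda_n(L)\ge\Gamma_n(L)-o(1)$.

The proximal map of a closed proper convex function is 1-Lipschitz. Hence the case $L=1$ has the following consequence.

*Corollary 1.* Let $\hat{\boldsymbol\mu}$ minimize $\|\mathbf y-\mathbf u\|^2+J_n(\mathbf u)$, where $J_n$ is any closed proper convex function that does not depend on the data. Then
$$\Lambda(\hat{\boldsymbol\mu})\ge 2\log n-5\log\log n-O(1).$$

## 3. THE ADAPTIVE LASSO AT THE LIMIT

### 3.1 Maximum Risk

From now on, $L=1+\gamma$. We compare (1) with the firm rule
$$f_t(y)=\operatorname{sgn}(y)\min\{L(|y|-t)_+,\,|y|\}$$
of Gao and Bruce (1997), which is also the thresholding rule of the minimax concave penalty (Zhang 2010). Both rules are $L$-Lipschitz. Define
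$$\Delta=\gamma LB(a)=\gamma(1+a^2-a\kappa),$$
with $\Delta=0$ when $\gamma=0$.

*Lemma 3.* For fixed $\gamma\ge0$, as $t\to\infty$,
$$\sup_\mu r(f_t,\mu)=G(t)+o(1),\qquad \sup_\mu r(\delta_t,\mu)=G(t)+\Delta+o(1).$$
For both rules, the risk at zero is at most $2L^2B(t)$ and is asymptotically equivalent to it.

### 3.2 Optimality up to a Constant

*Theorem 2* (Sharp oracle constants). Fix $\gamma\ge0$ and let $n\to\infty$.

1. The optimal constant is $\Lambda_n(L)=\Gamma_n(L)+o(1)$, and firm thresholding attains it.
2. The least oracle constant of the adaptive lasso over nonrandom $\lambda$ is $\Lambda_n(L)+\Delta+o(1)$.

In both cases one may take $t^2=\nu^2-10\log\nu+\log(8L^4/\pi)+\nu^{-1/2}$.

Table 1 evaluates the constants at the three exponents used in Zou's simulations.

*Table 1. The Coefficient of the Gain and the Remaining Gap*

| $\gamma$ | $\kappa$ | $\Delta$ |
|---|---|---|
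| .5 | .545 | .710 |
| 1 | $\sqrt{2/\pi}$ | 1 |
| 2 | 1.091 | 1.431 |

*Remark 1.* For fixed $\gamma>0$, the room for improvement in (2) has three parts. With Zou's own tuning, Lemma 3 lowers the factor to $2\log n-2\kappa\sqrt{2\log n}+O(1)$. Retuning lowers the oracle constant by a further $5\log\log n+O(1)$. After that, no change of weights, initial estimator, or penalty gains more than $\Delta+o(1)$ unless it raises the leverage.

*Remark 2.* By Corollary 1, every fixed $\gamma>0$ beats all data-independent convex penalties, including nonseparable ones, by at least $(2\kappa+o(1))\sqrt{2\log n}$. For a convex penalty, dependence on the data is thus necessary for this gain.

*Remark 3.* The lower bound uses only (3), whereas the firm estimator is $L$-Lipschitz in the Euclidean norm. Theorem 2 therefore also holds when $\Lambda_n(L)$ is defined by the Euclidean Lipschitz constraint.

### 3.3 Large $\gamma$

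The next result covers the whole range from the lasso to unrestricted estimation.

*Theorem 3.* Uniformly over $1\le L\le\infty$, as $n\to\infty$,
$$\Lambda_n(L)=\nu^2-2\nu\sqrt{2\log\min(L,\nu)}+O(\nu).$$
For finite $L$, the oracle constant of the adaptive lasso with $\gamma=L-1$ and $t=\nu$ has the same uniform expansion.

To this precision, the gain stops growing at $\gamma\asymp\sqrt{\log n}$, and discontinuous rules offer nothing more. The endpoint $L=\infty$ has the form known from the unconstrained theory cited in Section 1.

Inequality (2) itself needs a restriction on $\gamma$.

*Proposition 1.* For all sufficiently large $n$ and all $\gamma\ge4\log n$, inequality (2) is false at $\boldsymbol\mu=\mathbf 0$.

Beyond the threshold, the derivative of (1) is $1+\gamma\lambda/|y|^{1+\gamma}$, whereas the published proof places $\gamma$ in the denominator. For fixed $\gamma>0$ and large $n$, (2) is true, by Lemma 3 and (A.2) below.

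## 4. FURTHER EXTENSIONS

In this section $\gamma\ge0$ is fixed, and $C$ denotes a constant depending only on $\gamma$.

### 4.1 A Lower Bound for Every Design

Consider $\mathbf y=\mathbf X\boldsymbol\beta+\mathbf z$, where $\mathbf z\sim N(\mathbf 0,\mathbf I_n)$ and the columns $\mathbf x_1,\ldots,\mathbf x_p$ have unit length. Leverage at most $L$ now means that
$$\hat\beta_j(\mathbf y+h\mathbf x_j)-\hat\beta_j(\mathbf y)\le Lh\qquad\text{for all } j,\ \mathbf y,\text{ and } h>0.$$
For $\mathbf X=\mathbf I$ this is (3). Put $\nu_k=\sqrt{2\log(p/k)}$.

*Theorem 4.* For every such design, every integer $k\ge1$ with $p/k\ge C$, and every estimator with leverage at most $L$,
$$\sup_{\|\boldsymbol\beta\|_0\le k}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\ge k\left(\nu_k^2-2\kappa\nu_k-10\log\nu_k-C\right).$$

### 4.2 Unknown Sparsity

Return to the sequence model, so that $p=n$. The leading term $k\nu_k^2$ is attained adaptively, over suitable ranges of $k$, by false discovery rate thresholds (Abramovich, Benjamini, Donoho, and Johnstone 2006; Jiang and Zhang 2013) and by SLOPE (Bogdan et al. 2015; Su and Candès 2016). By Theorem 4 with $L=1$, SLOPE cannot gain a term of order $k\nu_k$. We gain it by using SLOPE as the initial estimator of an adaptive lasso.

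Put $\tau_x=\sqrt{2\log(64n/x)}$, and let $\mathbf b$ minimize
$$\tfrac12\|\mathbf y-\mathbf b\|^2+J(\mathbf b),\qquad J(\mathbf b)=\sum_{j=1}^n\tau_j|b|_{(j)},$$
where $|b|_{(1)}\ge\cdots\ge|b|_{(n)}$. Define
$$\theta_i=|y_i-b_i|,\qquad \hat\mu_i=\delta_{\theta_i}(y_i). \tag{7}$$
This is the weighted lasso with weights $\theta_i^{1+\gamma}/|y_i|^\gamma$. It is continuous in $\mathbf y$ and does not involve $k$.

*Theorem 5* (Adaptive oracle inequality). The estimator (7) has leverage at most $L$. For every $n$, every $k\in[1,n]$, and every $\boldsymbol\mu$ with $R(\text{ideal})\le k$,
$$R(\hat{\boldsymbol\mu},\boldsymbol\mu)\le k\left(\nu_k^2-2\kappa\nu_k+C\right).$$

Thus a single estimator attains the first two terms of Theorem 4 along every sequence with $n/k\to\infty$.

### 4.3 More Predictors Than Observations

Let $\tilde\beta_j$ be the $j$th coordinate of a minimizer of
$$\tfrac12\|\mathbf y-\mathbf X\mathbf b\|^2+10\sqrt{\log p}\,\sum_{i\ne j}|b_i|. \tag{8}$$
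Ties are broken by minimizing $\|\mathbf b_{-j}\|$. Leaving one coefficient unpenalized reduces its bias, in the spirit of Zhang and Zhang (2014). Put $\hat\beta_j=\delta_{\nu_k}(\tilde\beta_j)$.

*Theorem 6.* Suppose that $p\ge3$, $1\le k\le p$, and $\max_{i\ne j}|\mathbf x_i^T\mathbf x_j|\le1/(16k\log p)$. Then $\hat{\boldsymbol\beta}$ has leverage at most $L$, and
$$\sup_{\|\boldsymbol\beta\|_0\le k}E\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|^2\le k\left(\nu_k^2-2\kappa\nu_k+C\right).$$

A Gaussian design with independent entries and normalized columns meets this condition with high probability once $n$ exceeds a large multiple of $k^2\log^3p$. In particular, $p$ may be far larger than $n$.

## 5. CONCLUSION

For Gaussian means with known variance, the exponent of the adaptive lasso selects a point on the optimal trade-off between stability and risk. For each fixed exponent, the retuned estimator is optimal up to an additive constant, and that constant comes from the curvature of (1) at the threshold. The expansions are asymptotic and are not meant as numerical approximations for moderate $n$. Two questions remain open here. The bounds in Section 4 differ by order $k\log\log(p/k)$, and Theorem 6 requires both known sparsity and small coherence.

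## APPENDIX: PROOFS

### Preliminaries

From $B(t)=\phi(t)\int_0^\infty x^2e^{-tx-x^2/2}dx$, we get
$$B(t)\le2\phi(t)/t^3\quad(t>0),\qquad B(t)\sim2\phi(t)/t^3\quad(t\to\infty). \tag{A.1}$$

Suppose that $\delta$ is odd and that $\delta(y)$ lies between $0$ and $y$. Then the loss is at most $\max(\mu^2,Z^2)$, so $r(\delta,\mu)\le\mu^2+1$. The function $r(\delta,\mu)=\int\{\delta(y)-\mu\}^2\phi(y-\mu)\,dy$ is even in $\mu$. Because $|\delta(y)|\le|y|$, its second derivative on $[-1,1]$ is bounded by an absolute constant. Hence $r(\delta,\mu)\le r(\delta,0)+C_0\mu^2$ there, and the coordinatewise estimator satisfies
$$R(\hat{\boldsymbol\mu},\boldsymbol\mu)\le n\,r(\delta,0)+\max\Big\{\sup_\mu r(\delta,\mu),\,C_0\Big\}R(\text{ideal}). \tag{A.2}$$

Next we reduce a multivariate estimator to a scalar rule. In the model of Section 4.1, let $\hat{\boldsymbol\beta}$ have leverage at most $L$ and maximum risk $\bar R<\infty$ over $k$-sparse vectors. Fix $\mu>0$. Draw an index $j$ uniformly, and then a uniform set $S$ of $k-1$ other indices. Define
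$$\mathbf V=\mu\sum_{i\in S}\mathbf x_i+(\mathbf I-\mathbf x_j\mathbf x_j^T)\mathbf z,\qquad \delta(y)=E\hat\beta_j(\mathbf V+y\mathbf x_j).$$
The expectation is finite for almost every $y$ by Fubini's theorem. For $L<\infty$ it is then finite for every $y$, because $Ly-\hat\beta_j(\mathbf V+y\mathbf x_j)$ is nondecreasing in $y$. The rule $\delta$ has leverage at most $L$.

Given $S$, the index $j$ is uniform outside $S$. Given $S\cup\{j\}$, it is uniform in that set. Also, $\mathbf x_j^T\mathbf z$ is standard normal and independent of $(j,S,\mathbf V)$. Jensen's inequality therefore gives
$$r(\delta,0)\le\frac{\bar R}{p-k+1},\qquad r(\delta,\mu)\le\frac{\bar R}{k}. \tag{A.3}$$

### Proof of Lemma 1

If $\delta(y)>L(y-s)$ for some $y\ge u$, then $\delta(x)\ge\delta(y)-L(y-x)>L(x-s)$ for all $x\in(s,u)$. This forces $E\delta(Z)_+^2>\eta$, a contradiction.

Let $Y=\mu+Z$. On $\{Y>u\}$, the loss is therefore at least $\{\mu-L(Y-s)_+\}_+^2$. On $\{Y\le u\}$, it is at least
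$$\mu^2-2\mu\delta(Y)_+\ge\{\mu-L(Y-s)_+\}_+^2-2\mu\delta(Y)_+ .$$
As in the constrained risk inequality of Brown and Low (1996), a change of measure and the Cauchy–Schwarz inequality give
$$E[\delta(Y)_+;Y\le u]=E[\delta(Z)_+e^{\mu Z-\mu^2/2};Z\le u]\le\sqrt{\eta\, e^{\mu^2}\Phi(u-2\mu)}.$$
This proves (4). For later use, Mills' inequality gives
$$e^{\mu^2}\Phi(u-2\mu)\le\frac{e^{u^2/2-(u-\mu)^2}}{2\mu-u}\le\frac{e^{u^2/2}}{2\mu-u}\qquad(2\mu>u). \tag{A.4}$$

### Proof of Lemma 2

Fix $\epsilon>0$, and choose $K$ with $e^\epsilon\int_0^Kx^2e^{-x}dx>2$. Put
$$\eta=qL^2B(t),\qquad d=(\log q+\epsilon)/t,\qquad s=t-d,\qquad u=s+K/t.$$
All of the following estimates are uniform in $q$. We have $d=O(t^{-1}\log t)$ and $\phi(s)\sim qe^\epsilon\phi(t)$. Consequently,
$$E[(Z-s)^2;s<Z<u]\sim qe^\epsilon\phi(t)\,t^{-3}\int_0^Kx^2e^{-x}dx .$$
By (A.1), Lemma 1 applies for large $t$. Since $\phi(u)\asymp q\phi(t)$, we have $\eta e^{u^2/2}=O(t^{-3})$. By (A.4), the last term of (4) at $\mu=\mu_t$ is $O(1/t)$.

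For $L>1$, the first term of (4) is $E(t-W)_+^2$, where $W=a+L(Z-a+d)_+$. Because $L\bar\Phi(a)=1$,
$$EW=\kappa+d+O(d^2),\qquad EW^2=m+o(1),\qquad E(W-t)_+^2=o(1).$$
The first term thus equals $G(t)-2td+o(1)$. For $L=1$, it equals $E\{\min(2t,s-Z)\}_+^2=s^2+1+o(1)$, which has the same expansion. Finally, $td=\log q+\epsilon$, and $\epsilon$ is arbitrary.

### Proof of Theorem 1

Define $t=t_n$ by $t_n^2=\nu^2-10\log\nu+\log(8L^4/\pi)$. By (A.1) and the relation $\nu-t\to0$,
$$2nL^2B(t)\sim t^2,\qquad G(t)=\Gamma_n(L)+o(1). \tag{A.5}$$

Let $\hat{\boldsymbol\mu}$ satisfy (3) and have a finite oracle constant. Put $k=t^2/2$. Give the means independent priors with mass $k/(2n)$ at each of $\pm\mu_t$ and the remaining mass at zero. For large $n$, the prior mean of $R(\text{ideal})$ is $k$.

Average $\hat\mu_i$ over $\mathbf y_{-i}$ with $y_i$ held fixed, average the resulting functions over $i$, and take the odd part. As in the Preliminaries, this defines an odd rule $\delta$ with leverage at most $L$. Since $\mathbf y_{-i}$ is independent of $(\mu_i,y_i)$ and the prior is symmetric, Jensen's inequality yields
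$$(1+k)\Lambda(\hat{\boldsymbol\mu})\ge(n-k)\,r(\delta,0)+k\,r(\delta,\mu_t). \tag{A.6}$$

Define $q$ by $r(\delta,0)=2E\delta(Z)_+^2=2qL^2B(t)$. The first term on the right of (A.6) is $c_nqt^2$, where $c_n\to1$ does not depend on $\hat{\boldsymbol\mu}$. If $q>t^2$, this term alone exceeds $(1+k)G(t)$ for large $n$. Otherwise, apply Lemma 2 with $q'=\max(q,e^{-1})$ to obtain
$$(1+k)\Lambda(\hat{\boldsymbol\mu})\ge kG(t)+t^2\{c_nq-\log q'-o(1)\}.$$
We have $c_nq-\log q'\ge\min(1,1+\log c_n)$ and $t^2\sim G(t)$. The right side is therefore at least $(1+k)G(t)-o(t^2)$. Dividing by $1+k$ completes the proof.

### Proof of Lemma 3

Both rules are bounded in absolute value by $L(|y|-t)_+$. Taylor's theorem gives, uniformly in $x\ge0$,
$$\delta_t(t+x)=Lx-\frac{\gamma L}{2t}x^2+O(x^3/t^2), \tag{A.7}$$
and $f_t(t+x)=Lx$ whenever $\gamma x\le t$. The statements about the risk at zero follow.

For either rule $\delta$, let $D(y)=y-\delta(y)$. Then $|D|\le t$ and $D'\ge-\gamma$ almost everywhere. On $[t,\infty)$, the function $D$ is nonnegative and nonincreasing. With $Y=\mu+Z$, Stein's identity gives
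$$r(\delta,\mu)=1-2ED'(Y)+ED(Y)^2\le1+2\gamma+ED(Y)^2. \tag{A.8}$$
For $\gamma=0$ the risk is thus at most $1+t^2$, and it approaches this value as $\mu\to\infty$.

Now let $\gamma>0$. By symmetry, take $\mu=t-b\ge0$. Fix $A>\max(|a|,\kappa,2\kappa/\gamma)$. There are three cases.

*Case 1: $b>A$.* The risk is at most $\mu^2+1\le t^2-2At+O(1)$.

*Case 2: $b<-A$.* Here $P(Y\ge t+A)\ge1/2$, and $D(t+A)=t-\gamma A+O(1/t)$. By (A.8), the risk is at most $t^2-\gamma At+O(1)$.

*Case 3: $|b|\le A$.* The event $Y<-t$ contributes $o(1)$. Substituting $x=(Z-b)_+$ in (A.7), we obtain, uniformly in $b$,
$$r(\delta_t,t-b)=t^2-2tg(b)+E\{b+L(Z-b)_+\}^2+\gamma LB(b)+o(1).$$
The same expansion holds for $f_t$ without the term $\gamma LB(b)$.

The bounds in the first two cases fall below $G(t)$ by a positive multiple of $t$. In the third case, $g$ has its unique minimum $\kappa$ at $a$, and the terms of constant order are continuous in $b$. The supremum thus equals the value at $b=a$, up to $o(1)$.

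### Proof of Theorem 2

For the stated $t$, Lemma 3 and (A.1) show that both rules satisfy
$$n\,r(\delta,0)\le\frac{\nu^5}{t^3}\,e^{-1/(2\sqrt\nu)}=\nu^2-\left(\tfrac12+o(1)\right)\nu^{3/2}.$$
This is less than $\Gamma_n(L)$ for large $n$. Since $G(t)=\Gamma_n(L)+o(1)$, Lemma 3 and (A.2) give both upper bounds. Theorem 1 then proves part 1.

For the lower bound in part 2, fix $\epsilon>0$, and let $t_n$ be as in (A.5). The risk $r(\delta_t,0)$ decreases in $t$. So if $t\le t_n-\epsilon/t_n$, the choice $\boldsymbol\mu=\mathbf0$ gives an oracle constant of at least $(e^\epsilon+o(1))\nu^2$. If $t>t_n-\epsilon/t_n$, take all the means equal. The oracle constant is then at least
$$\frac n{n+1}\sup_\mu r(\delta_t,\mu)\ge G(t_n)+\Delta-2\epsilon-o(1).$$
Letting $\epsilon\to0$ completes the proof.

### Proof of Theorem 3

Put $\ell=\min(L,\nu)$ and $\alpha=\sqrt{2\log\ell}$. All constants in this proof are absolute.

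We first prove the lower bound. We may assume that $\Lambda(\hat{\boldsymbol\mu})\le\nu^2$. Take
$$k=\lceil\nu^2\rceil,\qquad s=\nu-2,\qquad u=\nu-1,\qquad \mu=s-\alpha .$$
Then $\bar R\le(1+k)\Lambda(\hat{\boldsymbol\mu})$, and for large $n$ the rule in (A.3) has $r(\delta,0)\le\eta=2\nu^4/n$. Also,
$$E[(Z-s)^2;s<Z<u]\ge\phi(u)/3\ge\eta,$$
so Lemma 1 applies for every finite $L\ge1$. For $L=\infty$, its proof applies with the first term of (4) replaced by $\mu^2\Phi(\alpha)$, because the loss on $\{Y>u\}$ is nonnegative.

By (A.4), the last term of (4) is $O(\nu^3e^{-\nu/2})$. The first term is at least
$$\mu^2-\min\{\mu^2\bar\Phi(\alpha),\,2\mu L\phi(\alpha)\}\ge\mu^2-\nu .$$
Here we use the first entry of the minimum if $\ell=\nu$, and the second if $\ell=L$. Hence
$$\Lambda(\hat{\boldsymbol\mu})\ge\frac k{k+1}\,r(\delta,\mu)\ge\nu^2-2\nu\alpha-O(\nu).$$

For the upper bound, note that $n\,r(\delta_\nu,0)\le nE[Z^2;|Z|>\nu]=O(\nu)$. By (A.2), it suffices to bound $r(\delta_\nu,\mu)$ for $\mu\ge0$. Let $D(y)=y-\delta_\nu(y)$. Minkowski's inequality gives
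$$r(\delta_\nu,\mu)\le ED(Y)^2+2\nu+1\le\nu^2+2\nu+1.$$
This settles the case $\alpha\le\alpha_0$ for any fixed $\alpha_0\ge2$, so suppose that $\alpha>\alpha_0$.

If $\mu\le\nu-\alpha+3$, the bound $\mu^2+1$ suffices. Otherwise,
$$P(Y\ge\nu+1)\ge\bar\Phi(\alpha-2)\ge\phi(\alpha-1)=\frac{e^{\alpha-1/2}}{\sqrt{2\pi}\,\ell}.$$
Because $\gamma\ge\ell/2$, we also have
$$D(\nu+1)=\nu(1+1/\nu)^{-\gamma}\le\nu e^{-\ell/(4\nu)}\le\nu-\ell/5 .$$
It follows that $ED(Y)^2\le\nu^2-\nu e^{\alpha-1/2}/(5\sqrt{2\pi})$. This is at most $\nu^2-2\nu\alpha$ if $\alpha_0$ is large enough.

### Proof of Proposition 1

At the fixed threshold $t=\nu$, the risk at zero increases with $\gamma$, and the right side of (2) decreases. It is therefore enough to take $\gamma=4\log n=2\nu^2$. Then $\delta_\nu(\nu+x/\nu)/\nu\to1-e^{-2x}$ for $x>0$. By dominated convergence,
$$n\,r(\delta_\nu,0)\sim\frac{2\nu}{\sqrt{2\pi}}\int_0^\infty(1-e^{-2x})^2e^{-x}dx=\frac{16}{15}\,\frac\nu{\sqrt{2\pi}}.$$
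The right side of (2) at $\boldsymbol\mu=\mathbf0$ is asymptotic to $\nu/\sqrt{2\pi}$.

### Proof of Theorem 4

We may assume that $\bar R\le k\nu_k^2$. Define $t$ by $L^2B(t)=2k\nu_k^2/p$. By (A.1),
$$t^2=\nu_k^2-10\log\nu_k+O(1)\qquad\text{as } p/k\to\infty.$$
Apply (A.3) with $\mu=\mu_t$. The resulting rule satisfies $E\delta(Z)_+^2\le L^2B(t)$. Lemma 2 with $q=1$ gives $\bar R/k\ge G(t)-o(1)$, which implies the claim.

### Proof of Theorem 5

We use three standard properties of SLOPE (Bogdan et al. 2015):

- $b_i$ lies between $0$ and $y_i$ and is odd in $y_i$.
- $\mathbf b$ is a 1-Lipschitz function of $\mathbf y$.
- $\mathbf y-\mathbf b$ is a subgradient of $J$ at $\mathbf b$. In particular, $\sum_{i\le j}\theta_{(i)}\le\sum_{i\le j}\tau_i$ for every $j$.

For $y_i\ge0$, the first two properties show that $\theta_i$ is nondecreasing in $y_i$. For $y\ge0$, the value $\delta_t(y)$ is nonincreasing in $t$ and $L$-Lipschitz in each argument. Together with oddness, this proves (3).

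Let $t=\tau_k$, so that $t>2$. Lemma 3 and the bound $r(\delta_t,\mu)\le(1+t)^2$ give, for all $t\ge0$,
$$\sup_\mu r(\delta_t,\mu)\le t^2-2\kappa t+C. \tag{A.9}$$
We divide the coordinates into three groups.

*Group 1: $|\mu_i|\ge1$.* Put $d_i=(\theta_i-t)_+$ and $e_i=|\delta_t(y_i)-\mu_i|\le t+|z_i|$. The estimate $\hat\mu_i$ lies between $\delta_{t+d_i}(y_i)$ and $y_i$. Since $2td_i+d_i^2=(\theta_i^2-t^2)_+$,
$$(\hat\mu_i-\mu_i)^2\le(e_i+Ld_i)^2+z_i^2\le e_i^2+(L^2+L)(\theta_i^2-t^2)_++(L+1)z_i^2 .$$
The function $x\mapsto(x^2-t^2)_+$ is convex and nondecreasing on $[0,\infty)$. The weak majorization in the third property therefore gives
$$\sum_i(\theta_i^2-t^2)_+\le\sum_{j\le k}2\log(k/j)\le2k .$$
If this group has $k_1\le k$ members, it contributes at most $k_1(t^2-2\kappa t+C)+Ck$ to the risk.

*Group 2: $2/t\le|\mu_i|<1$.* Each coordinate contributes at most $\mu_i^2+1\le(1+t^2/4)\mu_i^2$.

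*Group 3: $|\mu_i|<2/t$.* Call this group $H$, and put $K=n-|H|\le kt^2/4$. Because $|\hat\mu_i|\le L|b_i|$, its contribution is at most $2\|\boldsymbol\mu_H\|^2+2L^2E\|\mathbf b_H\|^2$. We show that $E\|\mathbf b_H\|^2\le Ck$, following the treatment of null coordinates by Su and Candès (2016).

Obtain $\mathbf b'$ from $\mathbf b$ by halving the coordinates in $H$. The $j$th largest of these in absolute value has rank at most $K+j$ in $\mathbf b'$. Bounding $J(\mathbf b)$ from below with the ranking of $\mathbf b'$, and using the subgradient inequality, we get
$$\tfrac12\sum_{i\in H}b_i(y_i-b_i)\ge J(\mathbf b)-J(\mathbf b')\ge\tfrac12\sum_j\tau_{K+j}|b_H|_{(j)} .$$
The rearrangement and Cauchy–Schwarz inequalities now yield
$$\|\mathbf b_H\|^2\le\sum_{j\le n-K}\left(|z|_{(j)}+2/t-\tau_{K+j}\right)_+^2. \tag{A.10}$$

Let $K'=\max(K,k)\le\min(n,kt^2/4)$ and $\tau=\tau_{2K'}$. Then $\tau\le t$ and
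$$\tau^2\ge\max\{2\log32,\ t^2-2\log(t^2/2)\}\ge t^2/C .$$
By (A.1), the terms of (A.10) with $j\le K'$ have total expectation at most
$$2nB(\tau-2/\tau)\le CK'/\tau^3\le Ck.$$
For $j>K'$, we have $\tau_{K+j}-2/t\ge\tau_{2j}-2/\tau_{2j}>0$. A union bound over sets of $j$ indices gives, for $x\ge0$,
$$P\left(|z|_{(j)}>\tau_{2j}-2/\tau_{2j}+x\right)\le\left(\frac{en}j\cdot e^2\cdot\frac{2j}{64n}\right)^je^{-x^2/2}=\left(\frac{e^3}{32}\right)^je^{-x^2/2}.$$
Since $e^3<32$, these terms have bounded total expectation.

For large $C$, we have $t^2-2\kappa t+C\ge\max(2,1+t^2/4)$. Adding the three groups therefore gives a risk of at most $k(t^2-2\kappa t+C)$. The theorem follows because $t^2=\nu_k^2+2\log64$.

### Proof of Theorem 6

Minimizing (8) over $b_j$ shows that $\mathbf b_{-j}$ depends on $\mathbf y$ only through $(\mathbf I-\mathbf x_j\mathbf x_j^T)\mathbf y$, and that $\tilde\beta_j=\mathbf x_j^T(\mathbf y-\mathbf X_{-j}\mathbf b_{-j})$. Adding $h\mathbf x_j$ to $\mathbf y$ thus adds $h$ to $\tilde\beta_j$. This proves the leverage bound.

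Put $\lambda=10\sqrt{\log p}$, $\rho=1/(16k\log p)$, $w=\|\mathbf X^T\mathbf z\|_\infty$, and $\mathbf v=\mathbf b-\boldsymbol\beta$. Then
$$\tilde\beta_j=\beta_j+\mathbf x_j^T\mathbf z+e_j,\qquad |e_j|\le\rho\|\mathbf v\|_1 .$$
The optimality conditions give $|v_i|\le\lambda+w+\rho\|\mathbf v\|_1$ for every $i$. Let $T$ consist of $j$ and the support of $\boldsymbol\beta$, so that $|T|\le2k$. Comparing (8) at $\mathbf b$ and at $\boldsymbol\beta$ gives
$$\tfrac12\|\mathbf X\mathbf v\|^2-\mathbf z^T\mathbf X\mathbf v\le\lambda\left(2\|\mathbf v_T\|_1-\|\mathbf v\|_1\right)\le\lambda\left\{4k(\lambda+w)-\tfrac34\|\mathbf v\|_1\right\}. \tag{A.11}$$

The left side is at least $-\|\mathbf P\mathbf z\|^2/2$, where $\mathbf P$ projects onto the column space of $\mathbf X$. Hence $Ee_j^4\le Cp^4$. Moreover,
$$P(w>\lambda/2)\le p^{-11},\qquad |\hat\beta_j-\beta_j|\le\nu_k+w+|e_j|.$$
By the Cauchy–Schwarz inequality, the event $\{w>\lambda/2\}$ contributes $O(1)$ to the total risk.

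On $\{w\le\lambda/2\}$, the left side of (A.11) is at least $-\lambda\|\mathbf v\|_1/2$. Thus $\|\mathbf v\|_1\le24k\lambda$, and $|e_j|\le\epsilon=15/\sqrt{\log p}$. Both $\epsilon$ and $\epsilon\nu_k$ are bounded. By (A.9) and the Lipschitz property of $\delta_{\nu_k}$, a nonzero coefficient contributes at most
$$\left\{r(\delta_{\nu_k},\beta_j)^{1/2}+L\epsilon\right\}^2\le\nu_k^2-2\kappa\nu_k+C .$$
A zero coefficient contributes at most $2L^2B(\nu_k-\epsilon)\le Ce^{-\nu_k^2/2}=Ck/p$. Summing over $j$ completes the proof.

## REFERENCES

Abramovich, F., Benjamini, Y., Donoho, D., and Johnstone, I. (2006), "Adapting to Unknown Sparsity by Controlling the False Discovery Rate," *The Annals of Statistics*, 34, 584–653.

Antoniadis, A., and Fan, J. (2001), "Regularization of Wavelet Approximations," *Journal of the American Statistical Association*, 96, 939–967.

Bellec, P. (2018), "The Noise Barrier and the Large Signal Bias of the Lasso and Other Convex Estimators," arXiv:1804.01230.

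Bickel, P. (1983), "Minimax Estimation of the Mean of a Normal Distribution Subject to Doing Well at a Point," in *Recent Advances in Statistics*, New York: Academic Press, pp. 511–528.

Bogdan, M., van den Berg, E., Sabatti, C., Su, W., and Candès, E. (2015), "SLOPE: Adaptive Variable Selection via Convex Optimization," *The Annals of Applied Statistics*, 9, 1103–1140.

Breiman, L. (1995), "Better Subset Regression Using the Nonnegative Garrote," *Technometrics*, 37, 373–384.

——— (1996), "Heuristics of Instability and Stabilization in Model Selection," *The Annals of Statistics*, 24, 2350–2383.

Brown, L., and Low, M. (1996), "A Constrained Risk Inequality With Applications to Nonparametric Functional Estimation," *The Annals of Statistics*, 24, 2524–2535.

Celentano, M., and Montanari, A. (2022), "Fundamental Barriers to High-Dimensional Regression With Convex Penalties," *The Annals of Statistics*, 50, 170–196.

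Donoho, D., and Johnstone, I. (1994), "Ideal Spatial Adaptation by Wavelet Shrinkage," *Biometrika*, 81, 425–455.

Fan, J., and Li, R. (2001), "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties," *Journal of the American Statistical Association*, 96, 1348–1360.

Gao, H.-Y. (1998), "Wavelet Shrinkage Denoising Using the Non-Negative Garrote," *Journal of Computational and Graphical Statistics*, 7, 469–488.

Gao, H.-Y., and Bruce, A. (1997), "WaveShrink With Firm Shrinkage," *Statistica Sinica*, 7, 855–874.

Guo, Y., Weng, H., and Maleki, A. (2022), "Signal-to-Noise Ratio Aware Minimaxity and Higher-Order Asymptotics," arXiv:2211.05954.

Jiang, W., and Zhang, C.-H. (2013), "Adaptive Threshold Estimation by FDR," arXiv:1312.7840.

Johnstone, I. (1994), "On Minimax Estimation of a Sparse Normal Mean Vector," *The Annals of Statistics*, 22, 271–289.

Rockafellar, R. T., and Uryasev, S. (2000), "Optimization of Conditional Value-at-Risk," *Journal of Risk*, 2, 21–41.

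Su, W., and Candès, E. (2016), "SLOPE Is Adaptive to Unknown Sparsity and Asymptotically Minimax," *The Annals of Statistics*, 44, 1038–1068.

Ye, J. (1998), "On Measuring and Correcting the Effects of Data Mining and Model Selection," *Journal of the American Statistical Association*, 93, 120–131.

Zhang, C.-H. (2010), "Nearly Unbiased Variable Selection Under Minimax Concave Penalty," *The Annals of Statistics*, 38, 894–942.

Zhang, C.-H., and Zhang, S. (2014), "Confidence Intervals for Low Dimensional Parameters in High Dimensional Linear Models," *Journal of the Royal Statistical Society*, Ser. B, 76, 217–242.

Zou, H. (2006), "The Adaptive Lasso and Its Oracle Properties," *Journal of the American Statistical Association*, 101, 1418–1429.
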